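# What Adaptive Survival Experiments Can Achieve in Calendar Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency theory for adaptive survival experiments assumes that a patient's outcome is known before the next patient is treated. In a real trial, two-year survival takes two years to observe. We determine exactly what adaptive allocation can achieve under this constraint, for any number of arms and any enrollment schedule on a discrete calendar. With stratified covariates, a continuous risk function is attainable by some design and estimator if and only if it is attainable in a deterministic problem that reveals the hazards one period at a time. This yields a *half-time law*: balanced randomization is admissible if and only if enrollment closes before both the follow-up horizon and the midpoint of the study. Otherwise, a design with one interim update is never less efficient and sometimes more efficient. We also obtain the exact frontier between best-case gain and worst-case loss, an explicit minimax design, and a necessary and sufficient condition for matching the oracle on a given working model.

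## 1 Introduction

Most randomized trials divide patients equally among the arms. Adaptive experiments try to gain precision by moving patients toward the arms that are harder to estimate. Wang et al. (2026) developed this idea for censored survival outcomes. They derived the allocation that minimizes the summed variances along the average survival effect curve, and showed that their Adaptive Survival Estimator (ASE) learns it at no first-order cost.

Their result assumes that each patient, or each batch, completes follow-up before the next is assigned. A survival outcome, however, is itself a waiting time. Until calendar time $s$, the trial contains no information about the hazard at follow-up time $s$, however many patients it has enrolled.

> **Motivating example.** A two-arm trial follows each patient for up to 24 months and is analyzed at month 36. If enrollment lasts 18 months, our results show that any design that gains 10% in efficiency over 1:1 randomization in some population has a worst-case loss of at least 10%. If enrollment lasts 24 months, one update at month 18 never loses and can gain up to 25%. In both cases, enrollment closes before anyone has been followed for 24 months.

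Calendar time raises two **questions**. ① *Limits:* which risks can any design and estimator attain? ② *Design:* when is it safe to depart from balanced randomization, and how should one do it?

**In this paper,** we answer both. Our **contributions** are:

1. **A characterization of attainable risks** (Theorem 1). It covers all adaptive designs and all estimators, and reduces the statistical problem to deterministic convex feasibility.
2. **The half-time law** (Theorem 4), together with the exact trade-off between gain and loss for every trial calendar.
3. **An optimal procedure** (Theorem 5). The *half-time design* is never worse than balanced randomization and is minimax relative to the oracle. If the study lasts at least twice the horizon, it is uniformly best among minimax procedures.
4. **An exact criterion for matching the oracle** on a working model (Theorem 6).

## 2 Related work

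**Adaptive experimentation for efficient estimation:** With immediate outcomes, Neyman allocation can be learned at no first-order cost (Hahn et al., 2011; Zhao, 2023; Wang et al., 2026). Armstrong (2022) proves lower bounds over adaptive designs, and Li and Simchi-Levi (2026) express such bounds through a design's average propensity. Hirano and Porter (2023) give local limit experiments for batched designs. ⇒ *These results examine one population at a time. We use average propensities too, but our limits come from constraints linking distant populations that agree on early follow-up.*

**Response-adaptive randomization with delay:** Under conditions that make the pending responses negligible, delay leaves the limiting allocation unchanged (Bai et al., 2002; Hu et al., 2008; Zhang and Zhang, 2026). Zhang and Rosenberger (2007) treat parametric survival models. Luo et al. (2011) remark that the optimal ratio may be unattainable when many patients enter during a fixed period. ⇒ *We identify what is attainable in that regime.*

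**Designs that plan for delay:** The closest work is by Ma et al. (2025). They study a scalar outcome reported after a random delay that is conditionally independent of it. They derive an efficiency bound, show that the optimal allocation varies across stages, and propose rules for extrapolating the unseen part of the delay distribution. They note that the oracle is generally out of reach. Our worst-case treatment of unseen hazards is related to their conservative rule. ⇒ *They analyze particular designs, whereas we characterize all designs.*

**Research gap:** To our knowledge, neither the attainable risks nor the admissibility of balanced randomization has been determined for survival trials in calendar time.

## 3 Problem setup

**Setting.** There are $K\ge2$ arms and $n$ patients. Cohort $j\in\{0,\dots,J\}$ enters at calendar time $j$, and its share of the sample tends to $q_j>0$. A patient entering at time $E$ has visits $s=1,\dots,H$ at times $E+s$. The analysis takes place at time $L\ge\max\{J+1,H\}$, and later visits are not observed. The integers $J,H,L$ stay fixed as $n\to\infty$. Write $Q_v=\sum_{j\le\min(v,J)}q_j$.

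Covariates $X$ are i.i.d. with mass function $f$ on a finite set $\mathcal X$. Section 6.1 also allows general covariates.

**Key definitions.** Consider a patient in stratum $x$ and arm $a$ who is event-free and in the trial after visit $s-1$. The patient drops out before visit $s$ with probability $\gamma_s(x,a)$. Otherwise, an event is recorded at that visit with probability $\lambda_s(x,a)$. These draws are independent of everything generated earlier. This is the usual model of non-informative censoring. Put
$$S_s=\prod_{t\le s}(1-\lambda_t),\qquad G_s=\prod_{t\le s}(1-\gamma_t).$$
Let $Y_s$ indicate that the patient is at risk at visit $s$, and $D_s$ that an event is recorded there. Thus $\mathbb E[Y_s\mid X,A]=S_{s-1}G_s$.

The model $\mathcal P$ consists of all $P=(f,\lambda,\gamma)$ with $f>0$, $0<\lambda<1$ and $0\le\gamma<1$. We write $|\cdot|$ for the Euclidean norm.

**Estimand.** The target is
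$$\theta(P)=\sum_{t=1}^H\sum_{a=1}^K\Gamma_{t,a}\,\mathbb E[S_t(X,a)],$$
for fixed nonzero vectors $\Gamma_{t,a}\in\mathbb R^d$ with $\Gamma_{t,a}^\top\Gamma_{t',a}\ge0$. Taking $\Gamma_{t,1}=-\Gamma_{t,2}$ to be the $t$-th unit vector gives the average survival effect curve. Restricted mean survival differences and comparisons of several arms with a control are also covered.

**Procedures and risk.** A *procedure* specifies a design and an estimator $\hat\theta$ for each $n$. Assignments at time $j$ may use all baseline covariates, earlier assignments, all visits at times $\le j$, and independent randomness. Its risk is the local asymptotic maximum risk
$$R(P)=\sup_{M>0}\ \limsup_{n\to\infty}\ \sup_{P'\in\mathcal P:\,|P'-P|\le M/\sqrt n}\mathbb E_{P'}\min\{n|\hat\theta-\theta(P')|^2,\,M\}.$$
We do not require estimators to be regular, or assignment probabilities to converge or stay positive.

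## 4 Efficiency bound and attainable risks in calendar time

**Efficiency bound.** An *allocation* $\pi$ is a family of assignment probabilities $\pi_j(a\mid x)$. Its cumulative exposure is
$$N_v(x,a)=\sum_{j\le\min(v,J)}q_j\,\pi_j(a\mid x).$$
Define
$$U_s(x,a)=\sum_{t\ge s}\Gamma_{t,a}S_t(x,a),\qquad \delta(x)=\sum_aU_1(x,a),\qquad w_s=\frac{\lambda_s|U_s|^2}{S_sG_s}.$$
The weights $w_s$ are positive, because
$$|\Gamma_{s,a}|\,S_s\le|U_s|\le S_s\sum_t|\Gamma_{t,a}|.\tag{1}$$
Only patients enrolled by time $L-s$ contribute to visit $s$. The variance associated with $\pi$ is
$$V(P,\pi)=\mathbb E|\delta(X)-\theta|^2+\sum_{s=1}^H\sum_{a=1}^K\mathbb E\left[\frac{w_s(X,a)}{N_{L-s}(X,a)}\right]\in(0,\infty].\tag{2}$$
For the effect curve with complete follow-up and constant $\pi_j$, this is the trace of the bound of Wang et al. (2026). We write $V^{\rm bal}(P)$ for its value at $\pi\equiv1/K$, and $V^\star(P)=\min_\pi V(P,\pi)$ for the *oracle* variance.

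**Attainable risks.** The part of $P$ that can be learned by time $j$ is
$$P|_j=\big(f,(\lambda_s,\gamma_s)_{s\le\min(j,H)}\big).$$

**Definition.** A *plan* on $\mathcal M\subseteq\mathcal P$ assigns an allocation $\pi^P$ to each $P\in\mathcal M$ so that $\pi_j^P$ depends on $P$ only through $P|_j$. We write $N^P$ for its exposures.

**Theorem 1 (Characterization of attainable risks).**

*(a) For every procedure, there is a plan on $\mathcal P$ such that $R(P)\ge V(P,\pi^P)$ for all $P\in\mathcal P$.*

*(b) Let $\mathcal M\subseteq\mathcal P$ be a countable union of compact sets, and let $g:\mathcal M\to(0,\infty)$ be continuous. The following are equivalent:*

- *(i) Some procedure has $R\le g$ on $\mathcal M$.*
- *(ii) Some plan on $\mathcal M$ has $V(P,\pi^P)\le g(P)$ for all $P\in\mathcal M$.*
- *(iii) Statement (ii) holds with $\mathcal M$ replaced by any of its finite subsets.*

*Proof.* See Appendix A.2.

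**Interpretation:** To first order, sampling noise places no restriction on adaptation. The only restriction is the order in which the hazards are revealed. Each instance of (iii) is a finite convex feasibility problem, so every impossibility is witnessed by finitely many populations.

The set $\mathcal M$ can be $\mathcal P$ itself or a working model, such as a proportional hazards family. A working model guides only the design, since the neighborhoods that define $R$ are unrestricted.

## 5 The half-time design

### 5.1 Treatment allocation

Cohort $j$ contributes to visits up to $\min\{H,L-j\}$. When it is assigned, visits up to $j$ have been seen. The first cohort for which all relevant visits have been seen enters at time
$$j^\star=\min\{H,\lceil L/2\rceil\}.$$
Cohorts from $j^\star$ onward affect only visits $s\le s^\star:=\min\{H,L-j^\star\}$, and $s^\star\le j^\star$.

The weights of these visits can still depend on later hazards through $U_s$. A *completion* $u$ is any choice of $\lambda_t(x,a)\in[0,1]$ for $j^\star<t\le H$. For $s\le s^\star$, let $w_s^u$ be the weight computed from $P|_{j^\star}$ and $u$.

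Fix a reference allocation $\pi^\circ$ with $N^\circ_{L-H}>0$. It is balanced unless stated otherwise. The **half-time plan** follows $\pi^\circ$ before time $j^\star$. In each stratum, it allocates any remaining cohorts to minimize the worst-case excess variance
$$\Delta_x(\pi)=\max_u\sum_{s\le s^\star}\sum_aw_s^u(x,a)\left\{\frac1{N_{L-s}(x,a)}-\frac1{N^\circ_{L-s}(x,a)}\right\}.\tag{3}$$
Cohorts with $j^\star\le j\le L-H$ are interchangeable, and we give them a common allocation. Let $V^{\rm HT}(P)$ be the resulting value of (2).

**Proposition 2.** *The minimizer of (3) is unique and continuous in $P|_{j^\star}$. The function $V^{\rm HT}$ is continuous, and $V^{\rm HT}(P)\le V(P,\pi^\circ)$. If $L\ge2H$, then $V^{\rm HT}(P)$ is the minimum of $V(P,\pi)$ over all allocations with $N_{H-1}=N^\circ_{H-1}$.*

*Proof.* See Appendix A.3.

### 5.2 Pooled estimation

Any continuous plan can be implemented as follows. Randomize the first $m$ patients of cohort $0$ uniformly, where $m\to\infty$ and $m/n\to0$. Estimate $f$ from this pilot group, and fit $(\hat\lambda_s,\hat\gamma_s)$ to its records at time $s$. Assign the other patients independently, using the probabilities $\hat\pi_j$ obtained by evaluating the plan at the estimates available at time $j$.

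Let $\hat N$ be the exposures computed from $\hat\pi$ and the cohort shares of the non-pilot patients. The estimator $\hat\theta$ is the average over those patients of
$$\hat\phi_i=\hat\delta(X_i)-\sum_{s\le\min(H,L-E_i)}\frac{\hat U_s}{\hat S_s\hat G_s\hat N_{L-s}}(X_i,A_i)\,\big\{D_{is}-Y_{is}\hat\lambda_s(X_i,A_i)\big\}.\tag{4}$$
This is an augmented inverse-censoring-weighted score (van der Laan and Robins, 2003). ASE divides by each patient's own assignment probability. In (4), the probabilities are pooled across cohorts, as in Li and Owen (2024), with a separate pool for each visit.

The **half-time design** is this implementation of the half-time plan.

## 6 Theoretical guarantees

### 6.1 Asymptotic normality

In this subsection, $\mathcal X$ may be any measurable space. We assume that $\lambda$, $1-\lambda$ and $1-\gamma$ are bounded away from zero under $P$. Convergence $P_n\to P$ means uniform convergence of the hazards and total variation convergence of the covariate laws. The norm $\|\cdot\|$ is the $L_2$ norm under the covariate law of $P_n$, maximized over components.

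**Proposition 3.** *Let $P_n\to P$, and suppose that under $P_n$:*

- *(i) $\|\hat\pi-\pi\|=o_p(1)$ for a fixed allocation $\pi$, and $\hat N_{L-H},\hat S_H,\hat G_H$ exceed a positive constant everywhere with probability tending to one.*
- *(ii) $\|\hat\lambda-\lambda_n\|$ and $\|\hat\gamma-\gamma_n\|$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$.*

*Then $\sqrt n\{\hat\theta-\theta(P_n)\}\to\mathcal N(0,\Sigma)$ in distribution, where $\operatorname{tr}\Sigma=V(P,\pi)$. The sample covariance of the $\hat\phi_i$ is consistent for $\Sigma$.*

*Proof.* See Appendix A.1.

For finite $\mathcal X$, take $m=\lceil n^{2/3}\rceil$ and use add-one smoothed frequencies. Their errors are $O_p(n^{-1/3})$ along every sequence $P_n\to P$. Both conditions then hold for every continuous plan with positive exposures. In particular, the half-time design has $R=V^{\rm HT}$ on all of $\mathcal P$.

For general $\mathcal X$, any learners satisfying these conditions can be used. The upper bounds on $V^{\rm HT}$ in this paper are proved separately for each $x$, so they continue to hold.

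### 6.2 The half-time law

We return to finite $\mathcal X$. The calendar enters the next two theorems through
$$B=Q_{j^\star-1},\qquad F=Q_{L-H},\qquad p=\min\{1,B/F\}.$$
Here $B$ is the share enrolled before $j^\star$, and $F$ is the share that can be followed to the horizon. The *efficiency* of a procedure is $e(P)=V^{\rm bal}(P)/R(P)$. Balanced randomization is *admissible* if no procedure has $e\ge1$ on $\mathcal P$ with strict inequality somewhere.

**Theorem 4 (Half-time law and exact frontier).**

*(a) Balanced randomization is admissible if and only if*
$$J<\min\{H,\,L/2\}.$$
*Otherwise, the half-time design has $e\ge1$ everywhere and $e>1$ on a nonempty open set. If also $L\ge2H$, then $e>1$ outside a Lebesgue-null set.*

*(b) Let $c\in(0,1]$ and $\beta=1-(K-1)c/K$. Among all procedures with $\inf_Pe(P)\ge c$, the largest possible value of $\sup_Pe(P)$ is*
$$\Phi(c)=K\big\{1-B\,(1-\beta/p)_+\big\}.$$

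*Proof.* See Appendix A.4.

For two arms and $J<\min\{H,L/2\}$, we have $\Phi(c)=2-c$. Every gain is then matched by an equally large worst-case loss.

### 6.3 Comparison with the oracle

We measure performance by the ratio $R/V^\star$, as in the competitive analysis of Zhao (2023).

**Theorem 5 (Minimax design).** *The half-time design attains*
$$\min_{\text{procedures}}\ \sup_{P\in\mathcal P}\frac{R(P)}{V^\star(P)}=\rho:=\frac K{K-(K-1)p}.$$
*If $L\ge2H$, every procedure attaining this minimum has $R(P)\ge V^{\rm HT}(P)$ at every $P$.*

*Proof.* See Appendix A.5.

Since $p>0$, no procedure matches the oracle on all of $\mathcal P$. When $L\ge2H$, the function $V^{\rm HT}$ is the only admissible minimax risk function. In this sense it replaces the oracle variance as the efficiency bound of an adaptive survival trial.

On smaller models, the oracle may be attainable. By strict convexity of (2), the oracle exposures $N_v^\star(P;x,a)$ are unique for $L-H\le v<L$.

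**Theorem 6 (Working models).** *Let $\mathcal M\subseteq\mathcal P$ be a nonempty countable union of compact sets.*

*(a) Some procedure has $R=V^\star$ on $\mathcal M$ if and only if*
$$\sum_a\ \inf_{P'\in\mathcal M:\ P'|_j=P|_j}N_v^\star(P';x,a)\ \ge\ Q_j\tag{5}$$
*for all $P\in\mathcal M$, all $x$, all $L-H\le v<L$ and all $j\le\min(v,J)$.*

*(b) Suppose there are two arms, one stratum, and complete follow-up ($L\ge J+H$). Let $z_P$ be the oracle share of arm 1, and put $\ell(z,y)=z^2/y+(1-z)^2/(1-y)$. Then*
$$\min_{\text{procedures}}\ \sup_{\mathcal M}\frac R{V^\star}=\sup_{\substack{j\le J,\ P,P'\in\mathcal M\\P|_j=P'|_j}}\ \ \min_{\substack{y,y'\in(0,1)\\|y-y'|\le1-Q_j}}\max\{\ell(z_P,y),\ell(z_{P'},y')\}.$$

*Proof.* See Appendix A.6.

Condition (5) says that the patients enrolled so far must fit inside every oracle allocation that is still possible. It also explains why delay can be harmless in parametric models. If hazards are constant over follow-up time, then $P|_1$ determines $P$, and only the constraint for cohort $0$ remains.

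## 7 Worked examples

The table evaluates Theorems 4 and 5 for two arms, monthly visits, uniform enrollment and $L=36$.

| Enrollment (months) | $H$ | $j^\star$ | $B$ | $p$ | Balance admissible? | Peak efficiency with no loss, $\Phi(1)$ | Minimax ratio $\rho$ |
|---|---|---|---|---|---|---|---|
| 18 | 24 | 18 | 1 | 1 | yes | 1 | 2 |
| 24 | 24 | 18 | 3/4 | 1 | no | 5/4 | 2 |
| 24 | 12 | 12 | 1/2 | 1/2 | no | 2 | 4/3 |

**Conclusion:** Whether adaptation can uniformly improve a survival trial is decided by the trial calendar, before any data are collected. When it can, one update suffices.

**Limitations:** The results are first-order asymptotic, use a fixed time grid, and assume that the population does not drift. The exact characterization requires finitely many strata. The least favorable populations in Theorems 4 and 5 have heavy dropout at a visit not yet seen. If such dropout is excluded in advance, the thresholds can change, and Theorems 1 and 6 then apply to the smaller model.

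## References

- Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
- Bai, Z. D., Hu, F., and Rosenberger, W. F. (2002). Asymptotic properties of adaptive designs for clinical trials with delayed response. *Ann. Statist.* 30.
- Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Hahn, J., Hirano, K., and Karlan, D. (2011). Adaptive experimental design using the propensity score. *J. Bus. Econom. Statist.* 29.
- Hirano, K., and Porter, J. R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.
- Hu, F., Zhang, L.-X., Cheung, S. H., and Chan, W. S. (2008). Doubly adaptive biased coin designs with delayed responses. *Canad. J. Statist.* 36.
- Li, H. H., and Owen, A. B. (2024). Double machine learning and design in batch adaptive experiments. *J. Causal Inference* 12.
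- Li, J., and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
- Luo, X., Xu, G., and Ying, Z. (2011). Sequential analysis of Cox model under response dependent allocation. arXiv:1106.2790.
- Ma, X., Wang, J., and Wei, W. (2025). Covariate-adjusted response-adaptive design with delayed outcomes. arXiv:2502.01062.
- Michael, E. (1956). Continuous selections I. *Ann. of Math.* 63.
- Rockafellar, R. T., and Wets, R. J.-B. (1974). Continuous versus measurable recourse in N-stage stochastic programming. *J. Math. Anal. Appl.* 48.
- van der Laan, M. J., and Robins, J. M. (2003). *Unified Methods for Censored Longitudinal Data and Causality.* Springer.
- Wang, Y., Frauen, D., Schweisthal, J., Schröder, M., Javurek, E., and Feuerriegel, S. (2026). Adaptive experimentation for censored survival outcomes. arXiv:2605.18459.
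- Zhang, G., and Zhang, L.-X. (2026). Group efficient randomized-adaptive designs with delayed and missing responses. arXiv:2606.18942.
- Zhang, L., and Rosenberger, W. F. (2007). Response-adaptive randomization for survival trials: the parametric approach. *J. R. Stat. Soc. C* 56.
- Zhao, J. (2023). Adaptive Neyman allocation. arXiv:2309.08808.

## Appendix A: Proofs

### A.1 Proof of Proposition 3

Condition on the complete pilot records. The remaining patients are then independent, and identically distributed within cohorts. With probability tending to one, their scores are uniformly bounded.

**Step 1: Bias.** Telescoping gives
$$S_t-\hat S_t=-\sum_{s\le t}S_{s-1}(\lambda_s-\hat\lambda_s)\hat S_t/\hat S_s,$$
where quantities without hats refer to $P_n$. Given $X=x$, the mean of $\mathbf 1\{A=a,E\le L-s\}(D_s-Y_s\hat\lambda_s)$, averaged over cohorts, is $\hat N_{L-s}S_{s-1}G_s(\lambda_s-\hat\lambda_s)$. The factor $\hat N_{L-s}$ cancels in (4). The conditional bias of $\hat\theta$ is therefore exactly
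$$\sum_{s,a}\mathbb E\left[\Big\{\hat U_s\frac{S_{s-1}}{\hat S_s}\Big(1-\frac{G_s}{\hat G_s}\Big)(\lambda_s-\hat\lambda_s)\Big\}(X,a)\right].$$
Since $|\hat G_s-G_s|\le\sum_{t\le s}|\hat\gamma_t-\gamma_t|$, Cauchy–Schwarz and (ii) show that this is $o_p(n^{-1/2})$.

**Step 2: Variance.** On the region in (i), the score is a bounded Lipschitz function of $(\hat\lambda,\hat\gamma,\hat N)$ evaluated at $X_i$. The conditional law of a record in each cohort converges in total variation, in probability, to its law under $(P,\pi)$. Hence the first two conditional moments of the score converge in probability to those of the score with true nuisances.

That limiting score has mean $\theta(P)$ in every cohort. Given $(X,A)$, the terms $D_s-Y_s\lambda_s$ are martingale differences with variances $S_{s-1}G_s\lambda_s(1-\lambda_s)=S_sG_s\lambda_s$. The covariance averaged over cohorts is thus
$$\Sigma=\operatorname{Cov}\delta(X)+\sum_{s,a}\mathbb E\left[\frac{\lambda_sU_sU_s^\top}{S_sG_sN_{L-s}}(X,a)\right],$$
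whose trace is (2). The Lindeberg central limit theorem and the law of large numbers, applied conditionally to these bounded independent scores, give both claims. ∎

### A.2 Proof of Theorem 1

**Step 1: Extracting a plan.** Index a vector $h$ by the symbols $x$ and $(s,x,a)$. Define $P^h$ by
$$f^h(x)\propto f(x)e^{h_x/\sqrt n},\qquad \operatorname{logit}\lambda_s^h(x,a)=\operatorname{logit}\lambda_s(x,a)+h_{s,x,a}/\sqrt n,\qquad\gamma^h=\gamma.$$
Draw $h$ from a prior $\nu_k$ with independent coordinates, each having density proportional to $(k^2-t^2)^2$ on $[-k,k]$. This density has Fisher information $10/k^2$. We use the same prior for every $P$.

Run the procedure under $P^h$. Under the joint law of $h$ and the trial, define
$$\pi_j^{P,n,k}(a\mid x)=\frac{\sum_{i:E_i=j}\Pr(X_i=x,A_i=a)}{\sum_{i:E_i=j}\Pr(X_i=x)}.$$
Every visit observed by time $j$ has index at most $j$. The joint law of the covariates and the assignments through time $j$ therefore depends on $P$ only through $P|_j$. So $P\mapsto\pi^{P,n,k}$ is a plan.

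Fix one nonprincipal ultrafilter on $\mathbb N$ and set $\pi^P=\lim_k\lim_n\pi^{P,n,k}$, taking both limits along it. The limits exist by compactness, and $P\mapsto\pi^P$ is again a plan.

**Step 2: Proof of (a).** We use the van Trees argument (Gill and Levit, 1995) in a form that is linear in the allocation.

Fix $P$ and $k$. On the support of $\nu_k$, both $|P^h-P|$ and $|\theta(P^h)-\theta(P)|$ are at most $C/\sqrt n$ for some constant $C$. Let $\tilde\theta$ be the projection of $\hat\theta$ onto the ball of this radius around $\theta(P)$. Then
$$n|\tilde\theta-\theta(P^h)|^2\le\min\{n|\hat\theta-\theta(P^h)|^2,\,4C^2\},$$
so $R(P)\ge\limsup_n n\,\mathbb E|\tilde\theta-\theta(P^h)|^2$.

The design factors in the likelihood do not depend on $h$. The derivative of the joint log density in a fixed direction $b$ is therefore
$$Z=\frac1{\sqrt n}\sum_i\big(b_{X_i}-\mathbb E_{f^h}b_X\big)+\frac1{\sqrt n}\sum_i\sum_{s\le\min(H,L-E_i)}b_{s,X_i,A_i}\big(D_{is}-Y_{is}\lambda_s^h\big)+b^\top\nabla\log\nu_k(h).$$
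Given $h$ and all covariates, the terms in the second sum are martingale differences in the order in which the trial generates them. The first sum has mean zero given $h$. All cross terms thus vanish, and
$$\mathbb EZ^2=I(b,\pi^{P,n,k})+10|b|^2/k^2+o(1),$$
where
$$I(b,\pi)=\operatorname{Var}(b_X)+\sum_{s,x,a}f(x)\,b_{s,x,a}^2\,(N_{L-s}S_sG_s\lambda_s)(x,a).$$
For coordinate $l$ of $\theta$, integrate by parts in $h$. The boundary terms vanish with $\nu_k$, giving
$$\mathbb E\big[\sqrt n\{\tilde\theta_l-\theta_l(P^h)\}Z\big]=\mathbb E\big[\sqrt n\,b^\top\nabla_h\theta_l(P^h)\big]\ \longrightarrow\ d_l(b),$$
where
$$d_l(b)=\operatorname{Cov}(b_X,\delta_l(X))-\sum_{s,x,a}f(x)\,b_{s,x,a}\,(\lambda_sU_{s,l})(x,a).$$
Apply $y^2\ge2yz-z^2$, with a separate direction $b^l$ for each coordinate, and take both ultrafilter limits:
$$R(P)\ge\sum_l\{2d_l(b^l)-I(b^l,\pi^P)\}.$$
The supremum of the $l$-th summand over $b^l$ is
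$$\operatorname{Var}\delta_l(X)+\sum_{s,a}\mathbb E\big[\lambda_sU_{s,l}^2/(S_sG_sN_{L-s})\big],$$
with $0/0=0$. These suprema sum to $V(P,\pi^P)$, also when it is infinite. This proves (a), and hence (i)⇒(ii).

**Step 3: Equivalence of (ii) and (iii).** Only (iii)⇒(ii) needs proof. The set of all maps from $\mathcal M$ to allocations is compact in the product topology. For a finite subset of $\mathcal M$, the maps that restrict to a plan with $V\le g$ on that subset form a closed set. By (iii), these closed sets have the finite intersection property. Any common element satisfies (ii).

**Step 4: Making a plan continuous.** Assume (ii). Fix a compact $\mathcal K\subseteq\mathcal M$ and $\eta>0$. We construct a continuous plan on $\mathcal P$, with probabilities bounded away from zero, such that $V<g+\eta$ on $\mathcal K$. The construction follows ideas from continuous selection and recourse theory (Michael, 1956; Rockafellar and Wets, 1974).

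Replace the given plan by $(1-K\varepsilon)\pi^P+\varepsilon$. This multiplies $V$ by at most $(1-K\varepsilon)^{-1}$, so $V\le g+\eta/2$ on $\mathcal K$ for small $\varepsilon$. Restrict every cohort's allocation to the compact convex set $\mathcal D$ on which all probabilities are at least $\varepsilon$.

Let $\mathcal K_j=\{P|_j:P\in\mathcal K\}$ for $j\le J$, and let $\mathcal K_{J+1}=\mathcal K$. Starting from $T_{J+1}(P,\pi)=V(P,\pi)-g(P)$, define for $\xi\in\mathcal K_j$
$$W_j(\xi,\pi_{0:j})=\max_{\xi'\in\mathcal K_{j+1}\text{ extending }\xi}T_{j+1}(\xi',\pi_{0:j}),\qquad T_j(\xi,\pi_{0:j-1})=\inf_{\pi_j\in\mathcal D}W_j(\xi,\pi_{0:j}).$$
These functions are bounded. They are convex in the allocations, because maxima and partial infima preserve convexity. They are jointly upper semicontinuous: infima preserve this property, and for the maximum one passes to a convergent subsequence of maximizers in $\mathcal K_{j+1}$.

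Populations with the same $P|_j$ have the same $\pi^P_{0:j}$. Backward induction therefore gives $T_j(P|_j,\pi^P_{0:j-1})\le\eta/2$ for all $P\in\mathcal K$. In particular, $T_0<\eta$.

Now proceed forward. Suppose continuous rules $\sigma_0,\dots,\sigma_{j-1}$ satisfy $T_j(\xi,\sigma_{0:j-1}(\xi))<\eta$ on $\mathcal K_j$. For each $\xi\in\mathcal K_j$, choose $\pi_j\in\mathcal D$ with $W_j(\xi,\sigma_{0:j-1}(\xi),\pi_j)<\eta$. By upper semicontinuity, the same choice works at all points of $\mathcal K_j$ in a neighborhood of $\xi$.

Take a finite subcover of $\mathcal K_j$, and add the complement of $\mathcal K_j$ with the balanced allocation. Average these choices using a continuous partition of unity subordinate to the cover. The result is a continuous rule $\sigma_j$, defined for every $P|_j$. Convexity gives $W_j(\xi,\sigma_{0:j}(\xi))<\eta$ on $\mathcal K_j$, and hence $T_{j+1}<\eta$ on $\mathcal K_{j+1}$ along these rules. At $j=J$, we obtain the required plan.

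**Step 5: Proof of (ii)⇒(i).** Write $\mathcal M$ as an increasing union of compact sets $\mathcal K^{(k)}$. Apply Step 4 to $\mathcal K^{(k)}$ with $\eta=1/k$, and let procedure $k$ implement the resulting plan as in Sections 5.2 and 6.1.

There is an $n_k$ such that, for all $n\ge n_k$, $P\in\mathcal K^{(k)}$ and $|P'-P|\le k/\sqrt n$,
$$\mathbb E_{P'}\min\{n|\hat\theta-\theta(P')|^2,k\}\le g(P)+2/k.$$
Otherwise, a subsequence of violating pairs would converge to $(P_\infty,P_\infty)$ for some $P_\infty\in\mathcal K^{(k)}$. By Proposition 3, the left side would converge to at most $g(P_\infty)+1/k$. This contradicts the continuity of $g$.

Take $n_k$ strictly increasing, and use procedure $k$ when $n_k\le n<n_{k+1}$. The combined procedure has $R\le g$ on $\mathcal M$. ∎

### A.3 Proof of Proposition 2

Here and below we use a consequence of the definition of $j^\star$:
$$L<2H\ \Rightarrow\ L-H<j^\star\text{ and }p=1;\qquad L\ge2H\ \Rightarrow\ j^\star=H\le L-H\text{ and }p=B/F.\tag{6}$$
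If $J<j^\star$, no cohort remains to be allocated and the claims are immediate. Suppose $J\ge j^\star$.

The free allocations are in affine one-to-one correspondence with $(N_{L-s})_{s\le s^\star}$. By (1), the weights $w^u_s$ are bounded above and away from zero, uniformly in $u$ and locally uniformly in $P|_{j^\star}$. Thus $\Delta_x$ is jointly continuous as a map into $(-\infty,\infty]$. Where finite, it is an attained maximum of strictly convex functions, so it is strictly convex. Its minimizer over the compact feasible set is therefore unique and continuous in $P|_{j^\star}$.

After averaging its interchangeable cohorts, $\pi^\circ$ is feasible and has $\Delta_x=0$. The true later hazards are one of the completions, and the terms with $s>s^\star$ do not depend on the free allocations. Hence $V^{\rm HT}(P)\le V(P,\pi^\circ)<\infty$, and continuity of $V^{\rm HT}$ follows.

If $L\ge2H$, there are no hazards to complete, and $\Delta_x$ is the stratum's variance up to an additive constant. Take any allocation with $N_{H-1}=N^\circ_{H-1}$. Replace its cohorts before time $H$ by $\pi^\circ$ and average its interchangeable cohorts. This makes it feasible without changing (2), which proves the last claim. ∎

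### A.4 Proof of Theorem 4

**Lemma 7.** *Fix $P$, a stratum $x$, a visit $s$ and a nonempty set $\mathcal A$ of arms. For large $M$, there are $P_M\in\mathcal P$ with $P_M|_{s-1}=P|_{s-1}$ such that $w_s(x,a)=M$ for $a\in\mathcal A$, while all other weights stay bounded. With $v=L-s$ and $i=\min\{s-1,v\}$, every plan on $\mathcal P$ satisfies*
$$V(P_M,\pi^{P_M})\ge\frac{f(x)\,M\,|\mathcal A|^2}{\sum_{a\in\mathcal A}N_i^P(x,a)+Q_v-Q_i}.\tag{7}$$

*Proof.* In stratum $x$ and arms $a\in\mathcal A$, set $\lambda_t=1/M$ for $t>s$, and choose $\gamma_s$ so that $w_s=M$. By (1), $1-\gamma_s$ is of exact order $1/M$. Hence $w_t=O(\lambda_t/G_t)=O(1)$ for $t>s$. The earlier weights are bounded by (1).

Since $i\le s-1$, the plan makes the same choices under $P_M$ and $P$ through time $i$. The denominator in (7) therefore bounds $\sum_{a\in\mathcal A}N_v^{P_M}(x,a)$ from above. Cauchy–Schwarz applied to the visit-$s$ terms of (2) gives (7). ∎

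**Step 1: Upper bound in (b).** Suppose $e\ge c$ everywhere, and take the plan from Theorem 1(a). Fix $P,x,a,s$, and apply Lemma 7 with $\mathcal A$ consisting of all arms except $a$. The denominator in (7) is $Q_v-N_i^P(x,a)$, and
$$V^{\rm bal}(P_M)=f(x)MK(K-1)/Q_v+O(1).$$
Letting $M\to\infty$ in $cV(P_M,\pi^{P_M})\le V^{\rm bal}(P_M)$ yields
$$N^P_{\min(s-1,L-s)}(x,a)\le\beta\,Q_{L-s}.\tag{8}$$

If $L<2H$, every $v$ with $L-H\le v<j^\star$ satisfies $v<L-v$. Taking $s=L-v$ in (8) gives $N_v^P(x,a)\le\beta Q_v$ for these $v$, including $v=j^\star-1$. If $L\ge2H$, taking $s=H$ gives $N^P_{j^\star-1}(x,a)\le\beta F$.

In both cases, $N^P_{j^\star-1}(x,a)\le\beta B/p$ by (6). Before time $j^\star$, the other arms have therefore received total exposure at least
$$\mu:=B(1-\beta/p)_+\le B(1-\beta).$$
For $v\ge j^\star-1$, it follows that $N_v^P(x,a)\le Q_v-\mu\le(1-\mu)Q_v$. For $L-H\le v<j^\star$, we have $N_v^P(x,a)\le\beta Q_v\le(1-\mu)Q_v$.

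So every exposure in (2) is at most $K(1-\mu)$ times its balanced value. Since $K(1-\mu)\ge K\beta\ge1$, we obtain $e(P)\le K(1-\mu)=\Phi(c)$.

**Step 2: A reference allocation.** Choose $\pi^\circ$, independent of $x$ and symmetric in arms $2,\dots,K$, that gives these arms total exposure $\mu$ before time $j^\star$ and $(1-\beta)Q_v$ at every $v\ge L-H$.

If $p=1$, the constant total share $1-\beta$ does this. If $p<1$, the cohorts $j^\star,\dots,L-H$ must supply
$$(1-\beta)F-\mu=\min\{(1-\beta)F,\ F-B\},$$
which does not exceed their mass $F-B$.

Every arm then has $N_v^\circ\ge cQ_v/K$ for $v\ge L-H$. By Proposition 2, the half-time plan with this reference has $V^{\rm HT}\le V^{\rm bal}/c$. Theorem 1(b), with $\mathcal M=\mathcal P$, gives a procedure with $R\le V^{\rm HT}$. This procedure has $e\ge c$.

**Step 3: Its peak efficiency.** Let $P_\varepsilon$ have no dropout, $\lambda_1(x,1)=1/2$ for all $x$, and every other event hazard equal to $\varepsilon$. All strata are alike, so we omit $x$, and the first term in (2) vanishes. The weight $w_1(1)$ is bounded above and away from zero, and all other weights are $O(\varepsilon)$. The same holds for the weights $w^u$, uniformly in $u$. In particular, $V^{\rm bal}(P_\varepsilon)=Kw_1(1)+O(\varepsilon)$.

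We claim that
$$V^{\rm HT}(P_\varepsilon)=\frac{w_1(1)}{1-\mu}+o(1)\qquad(\varepsilon\to0).\tag{9}$$
If $B=1$, the plan is $\pi^\circ$ and $1-\mu=\beta$, so (9) holds.

Let $B<1$, so that $1-\mu>\beta=N^\circ_{L-1}(1)$. Let $u_0$ minimize $w_1^u(1)$, with minimum $\omega$. For small $\eta>0$, consider giving arm 1 a share $1-\eta$ of each remaining cohort and dividing the rest equally. Its term with $(s,a)=(1,1)$ in (3) is negative and is largest at $u_0$. Hence
$$\min\Delta\le\omega\left\{\frac1{1-\mu-\eta(1-B)}-\frac1\beta\right\}+O_\eta(\varepsilon).$$
Let $N$ be the exposures of the minimizer. Evaluating (3) at $u_0$ gives
$$\min\Delta\ge\omega\left\{\frac1{N_{L-1}(1)}-\frac1\beta\right\}+\sum_{\substack{s\le s^\star,\ a\\(s,a)\ne(1,1)}}\frac{w_s^{u_0}(a)}{N_{L-s}(a)}-O(\varepsilon).$$
We also have $N_{L-1}(1)\le1-\mu$. Letting $\varepsilon\to0$ and then $\eta\to0$ shows that $N_{L-1}(1)\to1-\mu$ and that the displayed sum tends to zero.

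By (1), the true weights are at most a constant multiple of $w^{u_0}$. The terms with $s>s^\star$ use $N^\circ$ and are $O(\varepsilon)$. This proves (9). Thus $\sup_Pe(P)\ge K(1-\mu)$, which completes (b).

**Step 4: Proof of (a).** The condition $J<\min\{H,L/2\}$ is equivalent to $B=1$. In that case $p=1$ and $\Phi(1)=1$, so balanced randomization is admissible.

Suppose $B<1$, and use the balanced reference. Propositions 2 and 3 show that the half-time design has continuous efficiency $e\ge1$. Step 3 applies with $\beta=1/K$ and with $\mu$ replaced by $(1-1/K)B$. It gives $\sup_Pe(P)\ge K-(K-1)B>1$, so $e>1$ on a nonempty open set.

Finally, let $L\ge2H$ and $e(P)=1$. By Proposition 2, no change to cohort $J$ improves on balance. The first-order condition says that $\sum_{s\le\min(H,L-J)}w_s(x,a)$ is the same for all arms. This is a nontrivial rational equation in the hazards, so its solutions form a null set. ∎

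### A.5 Proof of Theorem 5

**Step 1: Lower bound.** Take any procedure and its plan from Theorem 1(a). Fix $P,x,a$, and apply Lemma 7 with $s=H$ and $\mathcal A=\{a\}$. Then $Q_v=F$, and $Q_i=pF$ by (6).

Giving arm $a$ a constant share close to one shows that $V^\star(P_M)\le(1+o(1))f(x)M/F$. Hence
$$\sup_{\mathcal P}\frac R{V^\star}\ge\frac1{1-p+N_i^P(x,a)/F}.\tag{10}$$
The exposures $N_i^P(x,\cdot)$ sum to $pF$, so one of them is at most $pF/K$. The supremum is therefore at least $\rho$.

**Step 2: Uniform optimality.** If the supremum equals $\rho$, then (10) forces $N_i^P(x,a)=pF/K$ for every $P,x,a$. When $L\ge2H$, this reads $N^P_{H-1}\equiv B/K$. Proposition 2 then gives $R(P)\ge V(P,\pi^P)\ge V^{\rm HT}(P)$.

**Step 3: Upper bound.** If $L<2H$, then $\rho=K$ and $V^{\rm HT}\le V^{\rm bal}\le KV^\star$.

Let $L\ge2H$, and let $N$ be the exposures of any allocation $\pi$. Define
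$$\tilde N_v=(1-p)N_v+pQ_v/K,\qquad v\ge L-H.$$
These exposures are nondecreasing in $v$, sum to $Q_v$ over the arms, and are at least $pF/K=B/K$. They can therefore be reached after a balanced start. Since $N_v\le Q_v$, we have $\tilde N_v\ge(1-p+p/K)N_v=N_v/\rho$. Proposition 2 yields $V^{\rm HT}(P)\le\rho V(P,\pi)$. Minimizing over $\pi$ completes the proof. ∎

### A.6 Proof of Theorem 6

The function $V^\star$ is continuous, being the finite minimum of a jointly continuous $(0,\infty]$-valued function over a fixed compact set. By Theorem 1, it suffices to work with plans.

**Lemma 8.** *Fix $x$, $v$ and numbers $\kappa^P(a)\ge0$. There is a plan on $\mathcal M$ with $N_v^P(x,a)\le\kappa^P(a)$ for all $P,a$ if and only if*
$$\sum_a\kappa_j^P(a)\ge Q_j\quad\text{for all }P\in\mathcal M\text{ and }j\le\min(v,J),$$
*where $\kappa_j^P(a)=\inf\{\kappa^{P'}(a):P'\in\mathcal M,\ P'|_j=P|_j\}$.*

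*Proof.* If $P'|_j=P|_j$, then $N_j^P=N_j^{P'}\le N_v^{P'}\le\kappa^{P'}$. Taking infima and summing over the arms proves necessity.

Conversely, $\kappa_j^P$ depends only on $P|_j$ and is nondecreasing in $j$. Start with $N_{-1}=0$, and suppose $N_{j-1}^P\le\kappa_j^P$. The remaining capacities $\kappa_j^P-N_{j-1}^P$ sum to at least $q_j$. Dividing cohort $j$ in proportion to them gives $N_j^P\le\kappa_j^P$. Induction yields $N_v^P\le\kappa^P$. ∎

**Proof of (a).** By uniqueness of the oracle exposures, a plan attains $V^\star$ exactly when $N_v^P=N_v^\star(P)$ for $L-H\le v<L$. Lemma 8 with $\kappa^P=N_v^\star(P)$ shows that (5) is necessary.

Conversely, apply Lemma 8 at $v=L-H$ in each stratum. It gives $N_{L-H}^P\le N_{L-H}^\star(P)$. Equality holds because both sides sum to $F$. For $L-H\le v\le J$, condition (5) with $j=v$ forces $N_v^\star(P)$ to depend only on $P|_v$. We can therefore complete the plan with $\pi_v^P=\{N_v^\star(P)-N_{v-1}^\star(P)\}/q_v$ for $L-H<v\le J$.

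**Proof of (b).** Here $V(P,\pi)/V^\star(P)=\ell(z_P,N_J(1))$. For $r\ge1$, the set $\{y:\ell(z_P,y)\le r\}$ is a nonempty closed interval $[y_P^-,y_P^+]$. A plan has ratio at most $r$ exactly when
$$N_J^P(1)\le y_P^+\quad\text{and}\quad N_J^P(2)\le1-y_P^-\qquad\text{for all }P\in\mathcal M.$$
By Lemma 8, such a plan exists if and only if $y_{P'}^--y_P^+\le1-Q_j$ whenever $j\le J$ and $P|_j=P'|_j$. Equivalently, the two intervals must be within distance $1-Q_j$ of each other. This holds exactly when the inner minimum in (b) is at most $r$ for every such $j,P,P'$. ∎
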